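\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Rg}{\mathcal{R}}
\newcommand{\Ty}{\mathcal{T}}
\newcommand{\Zs}{\mathcal{Z}}
\newcommand{\ts}{\theta^*}
\newcommand{\that}{\widehat{\theta}}
\newcommand{\gl}{\gamma_\ell}
\newcommand{\gu}{\gamma_u}
\newcommand{\tl}{\tau_\ell}
\newcommand{\tu}{\tau_u}
\newcommand{\rb}{\bar{\rho}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\nm}[1]{\|#1\|}

\title{\bf Fast global convergence of gradient methods\\ beyond statistical precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agarwal, Negahban and Wainwright showed that, under restricted strong convexity and smoothness, projected and composite gradient descent approach a high-dimensional $M$-estimator geometrically until they reach a positive tolerance. We give conditions under which the tolerance is zero, so that the same updates converge to the estimator itself, from every feasible starting point, at a rate that depends only on the restricted condition number. Our first two theorems are deterministic and require neither a convex loss nor a decomposable regularizer. They cover the $\ell_1$, group, nuclear and sorted $\ell_1$ norms under exact or weak sparsity, and they show that the program has a single stationary point. They exclude a window of constraint radii around the norm of the true parameter, where no deterministic guarantee is possible. Our third theorem covers this window for least squares with a fixed design and noise with a smooth density. For the Lasso it costs a factor $\log d$ in the condition on the design. Counterexamples show that this factor is necessary, and that the hypotheses we add in the deterministic theorems cannot be dropped.
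\end{abstract}

\section{Introduction}

Many high-dimensional estimators minimize a loss function subject to a norm constraint or penalty, and they are commonly computed by first-order methods. When the dimension $d$ exceeds the sample size $n$, the loss is not strongly convex, so classical theory does not explain why these methods are fast. Agarwal, Negahban and Wainwright~\cite{ANW} gave an explanation based on restricted strong convexity (RSC) and restricted smoothness (RSM). For a convex loss and a decomposable norm, their main theorem bounds the distance from the projected gradient iterates to an optimum $\that$ by
\begin{equation}\label{eq:old}
\nm{\theta^{t+1}-\that}^2\le \kappa^t\nm{\theta^0-\that}^2+\frac{\epsilon^2}{1-\kappa}.
\end{equation}
The coefficient $\kappa<1$ is dimension-free, and the tolerance $\epsilon^2$ is often smaller than the statistical error. Their second theorem is an analogue for the composite gradient method~\cite{Nes}. These bounds say nothing once the tolerance is reached. In particular, they do not tell us the cost of computing $\that$, or whether it is unique.

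Later work falls into three groups. The first retains a residual term and widens the class of problems, to nonconvex programs~\cite{LW12,LW15} or to general constraints with random measurements~\cite{ORS}. The second proves convergence to the exact optimum from error bounds~\cite{LT,BL,DL}, most recently with Hoffman constants restricted to the trajectory~\cite{CMY}. The resulting global rates involve constants of the instance that are not bounded in terms of the RSC/RSM parameters. The third group, which is closest to this paper, obtains exact convergence at a dimension-free rate by changing the algorithm. Xiao and Zhang~\cite{XZ} solve a sequence of warm-started Lasso problems, chosen so that every iterate is sparse. This homotopy scheme was accelerated by Lin and Xiao~\cite{LX}, extended to nonconvex sparse problems by Wang, Liu and Zhang~\cite{WLZ}, and extended to group and nuclear norms by Eghbali and Fazel~\cite{EF}. These analyses treat penalized programs with an exactly sparse or low-rank parameter, and they rely on the sparsity or low rank of the iterates.

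In this paper we remove the tolerance for the plain updates, whose iterates may be dense. We replace~\eqref{eq:old} by a bound of the form
\begin{equation}\label{eq:new}
\nm{\theta^t-\that}^2\le\kappa^t\big\{\nm{\theta^0-\that}^2+\epsilon^2\big\},
\end{equation}
with $1-\kappa$ and $\epsilon^2$ of the same order as before. Theorem~\ref{thm:con} gives this bound for projected gradient descent, and Theorem~\ref{thm:reg} gives its analogue for composite gradient descent. Both are deterministic, so no distribution is imposed on the design. The loss may be nonconvex, the parameter may be only approximately sparse, and decomposability is replaced by conditions that also hold for the sorted $\ell_1$ norm. The proofs use the structure of a single vector, the subgradient of the norm at $\that$. We show that it comes close to the boundary of the dual ball in only a few directions. In the other directions the objective grows linearly, and this growth pays for the error terms in RSC and RSM.

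The constrained problem is most delicate when its radius is close to the norm of the true parameter. The Lagrange multiplier can then fall below the noise level, and~\eqref{eq:new} is false for some noise vectors. Theorem~\ref{thm:all} shows that such vectors are rare for every fixed design that satisfies RSC/RSM with somewhat smaller tolerance parameters. For the Lasso with $s$ nonzero coefficients, it requires these parameters to be $O(1/(s\log d))$, whereas~\eqref{eq:old} requires $O(1/s)$. This gap is real. Between the two scales there are designs for which $\that$ is, with high probability, an unstable fixed point of the algorithm.

Section~\ref{sec:back} sets out the algorithms and conditions. Section~\ref{sec:main} states the theorems and specializes them to sparse and low-rank regression. Section~\ref{sec:sharp} presents the counterexamples. The proofs are in Section~\ref{sec:proofs}, with the supporting lemmas proved in the Appendix.

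\section{Background and problem formulation}\label{sec:back}

We first describe the programs and algorithms, and then the conditions on the loss and the regularizer. Throughout, $\nm{\cdot}$ is the Euclidean or Frobenius norm.

\subsection{Loss functions, regularization and gradient-based methods}

Let $\Ls:\real^d\to\real$ be a differentiable loss, and let $\Rg$ be a norm with dual norm $\Rg^*$. For $\rho,\lambda>0$ and $\rb\in(0,\infty]$, consider the programs
\begin{align}
&\min_{\Rg(\theta)\le\rho}\ \Ls(\theta),\label{eq:con}\\
&\min_{\Rg(\theta)\le\rb}\ \Ls(\theta)+\lambda\Rg(\theta).\label{eq:reg}
\end{align}
Each minimizes $F=\Ls+g$, where $g$ is $\lambda_g\Rg$ plus the indicator of the feasible set, with $\lambda_g=0$ in~\eqref{eq:con} and $\lambda_g=\lambda$ in~\eqref{eq:reg}. Starting from any feasible $\theta^0$, we iterate
\begin{equation}\label{eq:upd}
\theta^{t+1}=\arg\min_\theta\big\{\ip{\nabla\Ls(\theta^t)}{\theta}+\gu\nm{\theta-\theta^t}^2+g(\theta)\big\},
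\end{equation}
where $\gu$ is the smoothness parameter defined below. These are the projected and composite gradient updates of~\cite{ANW}, with step size $1/(2\gu)$.

A feasible point $\that$ is \emph{stationary} if $-\nabla\Ls(\that)\in\partial g(\that)$. Every minimizer is stationary, and the stationary points are the fixed points of~\eqref{eq:upd}. At such a point,
\begin{equation}\label{eq:kkt}
-\nabla\Ls(\that)=\mu z\qquad\text{for some } z\in\partial\Rg(\that)\text{ and }\mu\ge\lambda_g,
\end{equation}
where $\mu=\lambda_g$ unless the constraint is active.

\subsection{Restricted strong convexity and smoothness}

Write $\Ty(\theta;\theta')=\Ls(\theta)-\Ls(\theta')-\ip{\nabla\Ls(\theta')}{\theta-\theta'}$. The following conditions are those of~\cite{ANW}.

\begin{definition}[RSC/RSM]
The loss satisfies RSC/RSM with parameters $0<\gl\le\gu$ and $\tl,\tu\ge0$ if, for all $\theta,\Delta\in\real^d$,
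\[
\frac{\gl}{2}\nm{\Delta}^2-\tl\Rg^2(\Delta)\ \le\ \Ty(\theta+\Delta;\theta)\ \le\ \frac{\gu}{2}\nm{\Delta}^2+\tu\Rg^2(\Delta).
\]
\end{definition}

We set
\[
\tau=\tl+\tu,\qquad Q=\gu/\gl,\qquad \kappa=1-\frac1{4Q},
\]
and assume $\tau>0$, since the case $\tau=0$ is classical.

\subsection{Conditions on the regularizer}

Let $\ts$ be the true parameter. We describe its structure by numbers $\Psi,a\ge0$ such that
\begin{equation}\tag{S}\label{eq:S}
\Rg(\ts+\Delta)-\Rg(\ts)\ge\Rg(\Delta)-2\Psi\nm{\Delta}-2a\qquad\text{for all }\Delta.
\end{equation}
We describe the noise by a level $\lambda>0$ such that
\begin{equation}\tag{N}\label{eq:N}
|\ip{\nabla\Ls(\ts)}{v}|\le\lambda\big\{\tfrac12\Rg(v)+\Psi\nm{v}\big\}\qquad\text{for all }v.
\end{equation}
The usual condition $\lambda\ge2\Rg^*(\nabla\Ls(\ts))$ implies~\eqref{eq:N}. In program~\eqref{eq:reg} this level is the penalty weight, while in program~\eqref{eq:con} it appears only in the analysis. The \emph{effective sparsity} is
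\[
s=\Psi^2+\gl a/\lambda .
\]

These quantities concern $\ts$. For exact convergence we also need to understand the norm near $\that$, and we use two constants for this purpose. For $\Rg^*(z)\le1$, let $D_z(\theta)=\Rg(\theta)-\ip{z}{\theta}\ge0$.

\begin{definition}[Dual compatibility]\label{def:phi}
For $k\ge0$, let
\[
\Zs(k)=\big\{z:\ \Rg^*(z)\le1,\ \text{ and }\ip{z}{v}\le k\nm{v}+\tfrac34\Rg(v)\text{ for all }v\big\}.
\]
We denote by $\Phi(k)$ the smallest nonnegative number such that
\[
\Rg(x-y)\le\Phi(k)\nm{x-y}+8\{D_z(x)+D_z(y)\}\qquad\text{for all }z\in\Zs(k)\text{ and }x,y\in\real^d.
\]
\end{definition}

For a point $\theta$ in a convex set $K$, let $W_K(\theta)=\{v:\theta\pm\varepsilon v\in K\text{ for some }\varepsilon>0\}$. This is the subspace parallel to the smallest face of $K$ containing $\theta$.

\begin{definition}[Facial compatibility]
With $B$ the unit ball of $\Rg$, let
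\[
\Gamma(m)=\sup\Big\{\frac{\Rg(x-\theta)}{\nm{x-\theta}}:\ x,\theta\in B,\ x\ne\theta,\ \dim W_B(\theta)\le m\Big\}.
\]
\end{definition}

Both constants are finite for every norm, and neither depends on the loss or the data.

\subsection{Some illustrative examples}\label{sec:ex}

\paragraph{Decomposable norms:} Suppose that $\Rg$ is decomposable over a pair $(\mathcal M,\bar{\mathcal M}^\perp)$ in the sense of~\cite{NRWY,ANW}. With subscripts denoting orthogonal projections, the triangle inequality gives
\[
\Rg(\ts+\Delta)-\Rg(\ts)\ge\Rg(\Delta_{\bar{\mathcal M}^\perp})-\Rg(\Delta_{\bar{\mathcal M}})-2\Rg(\ts_{\mathcal M^\perp}).
\]
Hence~\eqref{eq:S} holds with $\Psi=\sup_{v\in\bar{\mathcal M}\setminus\{0\}}\Rg(v)/\nm v$ and $a=\Rg(\ts_{\mathcal M^\perp})$. In particular, we may take $(\Psi^2,a)=(j,0)$ for a vector with $j$ nonzero coordinates or unit-weight groups, and $(\Psi^2,a)=(2j,0)$ for a matrix of rank $j$.

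\paragraph{Sorted $\ell_1$ norms:} The SLOPE estimator~\cite{Slope} uses $\Rg(\theta)=\sum_j\omega_j|\theta|_{(j)}$, where $\omega_1\ge\dots\ge\omega_d>0$ and $|\theta|_{(1)}\ge\dots\ge|\theta|_{(d)}$. This norm is not decomposable in general. If $\ts$ has $i$ nonzero entries, then~\eqref{eq:S} still holds with $\Psi^2=\sum_{j\le i}\omega_j^2$ and $a=0$; see~\cite{BLT}. Indeed, $\Rg$ is a maximum over all assignments of weights to coordinates. Giving the first $i$ weights to the support of $\ts$ contributes at least $\Rg(\ts)-\Psi\nm\Delta$ to $\Rg(\ts+\Delta)$, and the remaining weights contribute at least $\sum_{j>i}\omega_j|\Delta|_{(j)}\ge\Rg(\Delta)-\Psi\nm\Delta$.

\begin{proposition}\label{prop:norms}
\begin{enumerate}
\item[(a)] For the $\ell_1$ norm, and for any norm $\sum_G\omega_G\nm{\theta_G}$ over a partition into groups, $\Phi(k)\le8k$. With unit weights, $\Gamma^2(m)\le4(m+1)$.
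\item[(b)] For the nuclear norm, $\Phi(k)\le8\sqrt2\,k$ and $\Gamma^2(m)\le8\sqrt{2m+2}$.
\item[(c)] For a sorted $\ell_1$ norm such that $i\sum_{j\le i}\omega_j^2\le A^2(\sum_{j\le i}\omega_j)^2$ for all $i$, we have $\Phi(k)\le8\sqrt2\,Ak$. The weights $\omega_j=\sqrt{\log(2d/j)}$ satisfy this condition with $A=2$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:norms}.

\section{Main results and some consequences}\label{sec:main}

We now state the three theorems, and then apply them to sparse regression (Section~\ref{sec:sparse}) and matrix regression (Section~\ref{sec:matrix}).

\subsection{Geometric convergence to the optimum}

Write $\Phi=\Phi(6\sqrt{Qs})$. Our basic condition is
\begin{equation}\tag{C}\label{eq:C}
\tau s\le c_0\gl,\qquad \tu\Phi^2\le c_0\gu,\qquad \tl\Phi^2\le c_0\gl,
\end{equation}
where $c_0=10^{-7}$. We have not tried to optimize numerical constants. For the norms in Proposition~\ref{prop:norms} (with $A\le2$), condition~\eqref{eq:C} follows from
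\begin{equation}\label{eq:Csimple}
(Q\tl+\tu)\,s\le c\,\gl
\end{equation}
for a universal constant $c>0$.

\paragraph{Convergence rates for projected gradient:} We begin with the constrained program.

\begin{theorem}\label{thm:con}
Let $\Ls$ be a possibly nonconvex loss satisfying RSC/RSM, and assume \eqref{eq:S}, \eqref{eq:N} and~\eqref{eq:C}. If
\begin{equation}\label{eq:radius}
0<\rho<\Rg(\ts)-18\lambda s/\gl,
\end{equation}
then program~\eqref{eq:con} has exactly one stationary point $\that$, which is its global minimizer. From every feasible $\theta^0$,
\[
\nm{\theta^t-\that}^2\le\kappa^t\big\{\nm{\theta^0-\that}^2+\epsilon^2\big\}\qquad\text{for all }t\ge0,
\]
where $\epsilon^2=40\tau\{2a+2\Psi\nm{\that-\ts}+\Rg(\that-\ts)\}^2/\gu$.
\end{theorem}

\paragraph{Remarks:} Up to a numerical factor, $\epsilon^2$ is the tolerance in Theorem~1 of~\cite{ANW}. It is now multiplied by $\kappa^t$, so every $O(Q)$ iterations halve the bound, at all levels of accuracy. The quantity $\lambda s/\gl$ in~\eqref{eq:radius} is the usual bound on the statistical error in the norm $\Rg$.

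For the standard norms and $a=0$, we have added two hypotheses to those of~\cite{ANW}. One is the restriction~\eqref{eq:radius}, and the other is the factor $Q$ multiplying $\tl$ in~\eqref{eq:Csimple}. The homotopy analyses~\cite{XZ,EF} also require curvature at sparsity level $Qs$. Section~\ref{sec:sharp} shows that neither hypothesis can be dropped.

\paragraph{Convergence rates for composite gradient:} For the regularized program, no window has to be excluded.

\begin{theorem}\label{thm:reg}
Assume RSC/RSM, \eqref{eq:S}, \eqref{eq:N} and~\eqref{eq:C}.
\begin{enumerate}
\item[(a)] Let $\Rg(\ts)\le\rb\le\lambda/(1000\tau)$. Whether or not $\Ls$ is convex, program~\eqref{eq:reg} has exactly one stationary point $\that$, which is its global minimizer. From every feasible $\theta^0$,
\[
\nm{\theta^t-\that}^2\le\kappa^t\big\{\nm{\theta^0-\that}^2+160\tau\rb^2/\gu\big\}\qquad\text{for all }t\ge0.
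\]
\item[(b)] Let $\rb=\infty$, let $\Ls$ be convex, and assume also that $\tau Qs\le c_0\gl$. Then program~\eqref{eq:reg} has a unique minimizer $\that$. Given any $\theta^0$, choose
\[
\lambda_0\ge\max\Big\{\lambda,\ 2000\big(\tau\Rg(\theta^0-\ts)+\sqrt{\tau\gu}\,\nm{\theta^0-\ts}\big)\Big\},
\]
and run step $t$ of~\eqref{eq:upd} with $g=\lambda_t\Rg$, where $\lambda_t=\max\{\lambda,\kappa^{t/2}\lambda_0\}$. Then
\[
\nm{\theta^t-\that}^2\le\kappa^t\,\lambda_0^2/(\tau\gu)\qquad\text{for all }t\ge0.
\]
\end{enumerate}
\end{theorem}

\paragraph{Remarks:} Theorem~2 of~\cite{ANW} requires $Q\tau\rb\lesssim\lambda$, so part~(a) also allows a radius larger by a factor of order $Q$. In Theorems~\ref{thm:con} and~\ref{thm:reg}(a), the objective gap $F(\theta^{t+1})-F(\that)$ is at most $2\gu$ times the stated bound; see Lemma~\ref{lem:contract}.

Part~(b) removes the side constraint, and with it any upper bound on the signal strength. It uses the continuation idea analyzed in~\cite{XZ,EF}, but takes only one step for each value of the penalty. It spends $O(Q)$ steps per halving of the penalty, against $O(Q\log Q)$ in those papers. For the least-squares Lasso, the accelerated method of~\cite{LX} has a better dependence on $Q$. We do not pursue acceleration here.

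\paragraph{Projected gradient at all radii:} Now consider the model $y=X\ts+w$, with a fixed matrix $X\in\real^{n\times d}$ and the loss $\Ls(\theta)=\nm{y-X\theta}^2/(2n)$. Suppose that $w$ has density $e^{-V}$ on $\real^n$, where $\nabla V$ is $\sigma^{-2}$-Lipschitz. Gaussian and logistic noise are examples. For fixed $\lambda>0$, define the event
\[
\mathcal E=\Big\{\max\big\{\Rg^*(X^Tw),\ \sigma^2\Rg^*(X^T\nabla V(w))\big\}\le n\lambda/16\Big\}.
\]
For $w\sim N(0,\sigma^2I)$, the two terms in the maximum coincide.

\begin{theorem}\label{thm:all}
Assume RSC/RSM, \eqref{eq:S} and~\eqref{eq:C}. Fix any $\rho>0$ and $\delta\in(0,1)$, and set
\[
m=\frac{n\lambda}{\sigma^2}\Big\{\frac{10\lambda(s+\Phi^2)}{\gl}+\big(\rho-\Rg(\ts)\big)_+\Big\}+2\log\frac1\delta .
\]
Suppose that $\tau\Gamma^2(m)\le\gl/16$. Then, with probability at least $\mathbb P(\mathcal E)-\delta$, program~\eqref{eq:con} has a unique solution $\that$, and from every feasible $\theta^0$,
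\begin{equation}\label{eq:pure}
\nm{\theta^t-\that}^2\le\kappa^t\nm{\theta^0-\that}^2\qquad\text{for all }t\ge0.
\end{equation}
If $\rho\ge\Rg(\ts)$, then $\Phi$ may be replaced by zero, both in $m$ and in~\eqref{eq:C}.
\end{theorem}

\subsection{Sparse vector regression}\label{sec:sparse}

Let $\Rg$ be the $\ell_1$ norm, and suppose that $\sum_j|\ts_j|^q\le R_q$ for some $q\in[0,1]$. For $q=0$ this means that $\ts$ has at most $R_0$ nonzero entries. Put $s_q=R_q(\gl/\lambda)^q$. In the corollaries, $c$ denotes a sufficiently small universal constant.

\begin{corollary}[Sparse vector recovery]\label{cor:sparse}
Suppose that the loss satisfies RSC/RSM.
\begin{enumerate}
\item[(a)] Let $\lambda\ge2\nm{\nabla\Ls(\ts)}_\infty$ and $(Q\tl+\tu)s_q\le c\gl$. Then Theorem~\ref{thm:con} applies to every $0<\rho<\nm{\ts}_1-36\lambda s_q/\gl$, and Theorem~\ref{thm:reg}(a) applies to every $\rb\in[\nm{\ts}_1,\lambda/(1000\tau)]$.
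\item[(b)] Consider least squares with $N(0,\sigma^2I)$ noise and a fixed design whose $d\ge2$ columns have norm at most $\sqrt n$. Let $\lambda=32\sigma\sqrt{(\log d)/n}$, and suppose that
\begin{equation}\label{eq:logcond}
\tau\,(1+s_q)\log d\le c',
\end{equation}
where $c'>0$ depends only on $(\gl,\gu)$. Then for each $0<\rho\le\nm{\ts}_1+\lambda s_q$, the bound~\eqref{eq:pure} holds with probability at least $1-3/d$.
\end{enumerate}
\end{corollary}

For example, designs with independent sub-Gaussian rows and a well-conditioned covariance satisfy RSC/RSM with $\tau\asymp(\log d)/n$, with high probability~\cite{LW12}. With $\lambda\asymp\sqrt{(\log d)/n}$, part~(a) then requires $R_q((\log d)/n)^{1-q/2}$ to be small, which is the scaling in~\cite{ANW}. Part~(b) includes all the radii $\rho\le\nm{\ts}_1$ considered there, at the price of one more logarithm.

\paragraph{Guarantees for nonconvex programs:} Consider a penalty of the form $\lambda|x|-h(x)$, where $h$ is convex and differentiable, $h'(0)=0$, $|h'|\le\lambda$, and $h'$ is $(\gl/2)$-Lipschitz. This class contains the $\ell_1$ penalty, as well as SCAD and MCP with suitable concavity parameters.

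\begin{corollary}[A single stationary point]\label{cor:noncvx}
Let $\Ls$ be a possibly nonconvex loss satisfying RSC/RSM, and let $\ts$ have at most $s$ nonzero entries. Suppose that $\lambda\ge2\nm{\nabla\Ls(\ts)}_\infty$, that $(Q\tl+\tu)s\le c\gl$, and that $\nm{\ts}_1\le\rb\le\lambda/(1000\tau)$. Then
\[
\min_{\nm\theta_1\le\rb}\ \Ls(\theta)+\sum_j\{\lambda|\theta_j|-h(\theta_j)\}
\]
has exactly one stationary point. Composite gradient descent, applied to the loss $\Ls(\theta)-\sum_jh(\theta_j)$, converges to it from every feasible point with coefficient $1-1/(8Q)$.
\end{corollary}

This applies, for instance, to the corrected Lasso for noisy or missing covariates~\cite{LW12}, whose loss is an indefinite quadratic. Loh and Wainwright showed that the stationary points of such programs lie within statistical precision of $\ts$~\cite{LW15}, and proved uniqueness under further incoherence or minimum-signal assumptions~\cite{LW17}. Uniqueness among \emph{sparse} local solutions is known from~\cite{ZZ,WLZ}. Corollary~\ref{cor:noncvx} concerns all stationary points and makes neither further assumption.

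\subsection{Matrix regression with rank constraints}\label{sec:matrix}

Let $\Rg$ be the nuclear norm on $p\times p$ matrices. Suppose that the singular values of $\ts$ satisfy $\sum_j\sigma_j(\ts)^q\le R_q$, and define $s_q$ as before.

\begin{corollary}[Low-rank matrix recovery]\label{cor:mat}
Suppose that the loss satisfies RSC/RSM, that $\lambda\ge2\nm{\nabla\Ls(\ts)}_{\rm op}$, and that $(Q\tl+\tu)s_q\le c\gl$. Then Theorem~\ref{thm:con} applies to every $0<\rho<\Rg(\ts)-54\lambda s_q/\gl$, and Theorem~\ref{thm:reg}(a) applies to every $\rb\in[\Rg(\ts),\lambda/(1000\tau)]$.
\end{corollary}

In well-conditioned matrix sensing, $\tau\asymp p/n$ and $\lambda\asymp\sigma\sqrt{p/n}$. For a matrix of rank $r$, Corollary~\ref{cor:mat} therefore needs $n\gtrsim rp$, as in~\cite{ANW}. Theorem~\ref{thm:all} covers the remaining radii up to $\Rg(\ts)$ when $n\gtrsim p\sqrt{rp}$.

\section{Sharpness of the conditions}\label{sec:sharp}

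Our first examples show that the hypotheses of~\cite{ANW} alone imply no rate of convergence to $\that$.

\begin{proposition}\label{prop:det}
Let $N\ge2$ be even and let $\eta\in(0,1)$. In each setting below, there is a strictly convex quadratic loss with
\[
\gl=1,\quad\tl=\frac1{2N},\quad\tu=0,\quad\Psi=1,\quad a=0,\quad\Rg(\ts)=1,
\]
for which $\nm{\theta^t-\that}\ge(1-\eta)^t\nm{\theta^0-\that}$ for all $t$. The minimizer $\that$ and the feasible point $\theta^0\ne\that$ do not depend on $\eta$.
\begin{enumerate}
\item[(a)] $\Rg$ is the $\ell_1$ norm, $Q=9N+2$ and $\nabla\Ls(\ts)=0$. The program is either~\eqref{eq:con} with a suitable $\rho<1/2$, or~\eqref{eq:reg} with $\lambda=1$ and $\rb\ge1$.
\item[(b)] As in (a), except that $\Rg$ is a decomposable norm on $\real^3$ and $Q=11$.
\item[(c)] $\Rg$ is the $\ell_1$ norm, $Q=1$, and the program is~\eqref{eq:con} with $\rho=\Rg(\ts)$.
\end{enumerate}
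\end{proposition}

In all three cases $\tau s/\gl\to0$ as $N\to\infty$. In part~(a) we have $Q\tl s\le5\gl$, so the factor $Q$ in~\eqref{eq:Csimple} has the right order. Part~(b) shows that decomposability cannot replace a condition such as our bound on $\Phi$. Part~(c) shows that Theorem~\ref{thm:con} does not extend to $\rho=\Rg(\ts)$.

The next result shows that, at this radius, random noise does not help unless~\eqref{eq:logcond} holds.

\begin{proposition}\label{prop:log}
There are Lasso problems with $s$-sparse $\ts$, dimension $d=s+s^2$, Gaussian noise, and fixed designs with column norms $(1+o(1))\sqrt n$, such that
\[
\gl=\gu=1,\qquad\tl=0,\qquad\tu=\frac{10}{s\log s},
\]
and the following holds with probability tending to one as $s\to\infty$. For $\rho=\nm{\ts}_1$, the projected gradient iterates satisfy $\inf_t\sup_{\theta^0}\nm{\theta^t-\that}>0$, where the supremum is over feasible starting points.
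\end{proposition}

\section{Proofs}\label{sec:proofs}

We first record three facts. The definition of $s$ and condition~\eqref{eq:C} give
\begin{equation}\label{eq:a}
\Psi^2\le s,\qquad a\le\lambda s/\gl\le c_0\lambda/\tau .
\end{equation}
By~\eqref{eq:S} and~\eqref{eq:N}, for every $\lambda'\ge\lambda$ and every $\Delta$,
\begin{equation}\label{eq:SN}
\ip{\nabla\Ls(\ts)}{\Delta}+\lambda'\{\Rg(\ts+\Delta)-\Rg(\ts)\}\ge\lambda'\big\{\tfrac12\Rg(\Delta)-3\Psi\nm\Delta-2a\big\}.
\end{equation}
Finally, if $\that$ is stationary with $(\mu,z)$ as in~\eqref{eq:kkt}, then $D_z(\that)=0$, and every feasible $\theta$ satisfies
\begin{equation}\label{eq:gap}
F(\theta)-F(\that)-\Ty(\theta;\that)=\mu D_z(\theta)+(\mu-\lambda_g)\{\Rg(\that)-\Rg(\theta)\}\ge\mu D_z(\theta).
\end{equation}
The splitting of the objective gap into a Taylor term and a Bregman term was used for soft-thresholding by Bredies and Lorenz~\cite{BL}.

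\subsection{Proof of Theorem~\ref{thm:con}}

We use three lemmas, which are proved in Appendix~\ref{app:det}. The first is the standard one-step inequality.

\begin{lemma}\label{lem:step}
Assume RSM. Let $g$ be any proper closed convex function, let $F=\Ls+g$, and let $x^+$ be the update~\eqref{eq:upd} of $x$. For every $y$ in the domain of $g$,
\[
F(x^+)-F(y)+\Ty(y;x)+\gu\nm{x^+-y}^2\le\gu\nm{x-y}^2-\frac{\gu}{2}\nm{x^+-x}^2+\tu\Rg^2(x^+-x).
\]
\end{lemma}

The second locates a stationary point and its gradient. Its first conclusion follows familiar arguments~\cite{NRWY,LW15}. Its second plays the role, for a general norm and loss, of the bounds on the size of the Lasso support in~\cite{ZH,BRT}.

\begin{lemma}\label{lem:loc}
Assume RSC/RSM, \eqref{eq:S}, \eqref{eq:N} and $\tau s\le c_0\gl$. Suppose that $\lambda'\ge\lambda$ and $\theta=\ts+\Delta$ satisfy
\[
\text{\rm(i)}\ \ \ip{\nabla\Ls(\theta)}{\Delta}+\lambda'\{\Rg(\theta)-\Rg(\ts)\}\le0,
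\qquad
\text{\rm(ii)}\ \ \Rg(\Delta)\le6\Psi\nm\Delta+\frac{\lambda}{32\tau}.
\]
Then $\nm\Delta\le7\lambda'\sqrt s/\gl$ and $\Rg(\Delta)\le18\lambda's/\gl$. Moreover,
\[
-\ip{\nabla\Ls(\theta)}{v}\le\lambda'\big\{6\sqrt{Qs}\,\nm v+\tfrac34\Rg(v)\big\}\qquad\text{for all }v.
\]
\end{lemma}

The third turns this information into a contraction.

\begin{lemma}\label{lem:contract}
Assume RSC/RSM and~\eqref{eq:C}. Let $\that$ be a stationary point satisfying~\eqref{eq:kkt} with $z\in\Zs(6\sqrt{Qs})$. Suppose that, for some $0\le b\le\mu/(500\tau)$, all iterates satisfy
\[
\Rg(\theta^t-\that)\le2\Psi\nm{\theta^t-\that}+b .
\]
Then, for all $t\ge0$,
\[
\max\Big\{\nm{\theta^t-\that}^2,\ \frac{F(\theta^{t+1})-F(\that)}{2\gu}\Big\}\le\kappa^t\Big\{\nm{\theta^0-\that}^2+\frac{40\tau b^2}{\gu}\Big\}.
\]
\end{lemma}

For later use, suppose at first only that $0<\rho\le\Rg(\ts)$. A global minimizer $\that$ exists by compactness. Take $(\mu,z)$ from~\eqref{eq:kkt}, and put $\Delta^*=\that-\ts$ and $\lambda'=\max\{\mu,\lambda\}$. Since $z\in\partial\Rg(\that)$,
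\begin{equation}\label{eq:i}
\ip{\nabla\Ls(\that)}{\Delta^*}+\mu\{\Rg(\that)-\Rg(\ts)\}\le0 .
\end{equation}
The term in braces is nonpositive, so hypothesis~(i) of Lemma~\ref{lem:loc} holds with $\lambda'$. By~\eqref{eq:S}, every feasible $\theta$ satisfies $\Rg(\theta-\ts)\le2\Psi\nm{\theta-\ts}+2a$. Together with~\eqref{eq:a}, this gives hypothesis~(ii). The triangle inequality and Lemma~\ref{lem:loc} now show that every feasible $\theta$ satisfies
\begin{equation}\label{eq:cone}
\Rg(\theta-\that)\le2\Psi\nm{\theta-\that}+b,\qquad b:=2a+2\Psi\nm{\Delta^*}+\Rg(\Delta^*)\le34\lambda's/\gl .
\end{equation}

Now impose~\eqref{eq:radius}. If $\mu\le\lambda$, then Lemma~\ref{lem:loc} gives $\Rg(\ts)-\rho\le\Rg(\Delta^*)\le18\lambda s/\gl$, which is a contradiction. Hence $\lambda'=\mu$, and the last part of Lemma~\ref{lem:loc} says that $z\in\Zs(6\sqrt{Qs})$. Also $\tau b\le34c_0\mu\le\mu/500$. Lemma~\ref{lem:contract} gives the claimed bound. Any stationary point generates a constant sequence of iterates, so it must equal $\that$.\qed

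\subsection{Proof of Theorem~\ref{thm:reg}}

\paragraph{Part (a):} Let $\that$ be a global minimizer, with multiplier $\mu\ge\lambda$. Inequality~\eqref{eq:i} is hypothesis~(i) of Lemma~\ref{lem:loc} with $\lambda'=\mu$. Hypothesis~(ii) holds because $\Rg(\that-\ts)\le2\rb$. Thus $z\in\Zs(6\sqrt{Qs})$, and Lemma~\ref{lem:contract} applies with $b=2\rb$. Uniqueness follows as above.

\paragraph{Part (b):} Suppose that $F(\ts+\Delta)\le F(\ts)$. Convexity and~\eqref{eq:SN} give $\Rg(\Delta)\le6\Psi\nm\Delta+4a$ and $\Ty(\ts+\Delta;\ts)\le3\lambda\Psi\nm\Delta+2\lambda a$. By RSC, the first inequality implies $\Ty(\ts+\Delta;\ts)\ge\gl\nm\Delta^2/4-32\tau a^2$. The sublevel set is therefore bounded, and a minimizer exists. Lemma~\ref{lem:loc} applies to any minimizer $\that$, with $\lambda'=\mu=\lambda$.

Define
\[
U_t(e)=\gu\nm e^2+\frac{\lambda_t}8\Rg(e),\qquad r_t=\frac{\lambda_t}{500\tau},\qquad B_t=\frac{\lambda_tr_t}{16}=\frac{\lambda_t^2}{8000\tau}.
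\]
Note that $U_t(e)\le B_t$ implies $\Rg(e)\le r_t/2$. We show by induction that
\begin{equation}\label{eq:ind}
U_t(\theta^t-\ts)\le B_t .
\end{equation}
The choice of $\lambda_0$ gives the case $t=0$.

Assume~\eqref{eq:ind} at time $t$. Let $\tilde\theta$ be the update of $\theta^t$ computed under the extra constraint $\Rg(\theta-\ts)\le r_t$, and put $e=\theta^t-\ts$ and $\tilde e=\tilde\theta-\ts$. By convexity, \eqref{eq:SN} and Young's inequality,
\[
(\Ls+\lambda_t\Rg)(\tilde\theta)-(\Ls+\lambda_t\Rg)(\ts)\ge\frac{\lambda_t}2\Rg(\tilde e)-\frac{\gl}8\nm{\tilde e}^2-\frac{18\lambda_t^2s}{\gl}.
\]
Since $\Rg(e)$ and $\Rg(\tilde e)$ are at most $r_t$, we also have
\[
\tu\Rg^2(\tilde e-e)+\tl\Rg^2(e)\le2\tau\{\Rg^2(\tilde e)+\Rg^2(e)\}\le\frac{\lambda_t}{16}\{\Rg(\tilde e)+\Rg(e)\}.
\]
Apply Lemma~\ref{lem:step} with $y=\ts$, and use RSC for $\Ty(\ts;\theta^t)$. This yields
\[
\Big(\gu-\frac{\gl}8\Big)\nm{\tilde e}^2+\frac{7\lambda_t}{16}\Rg(\tilde e)\le\Big(\gu-\frac{\gl}2\Big)\nm e^2+\frac{\lambda_t}{16}\Rg(e)+\frac{18\lambda_t^2s}{\gl}.
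\]
The last term is at most $B_t/(8Q)$, because $\tau Qs\le c_0\gl$. Hence $(1-\frac1{8Q})U_t(\tilde e)\le(1-\frac3{8Q})B_t$, and so $U_t(\tilde e)\le\kappa B_t$. In particular, the extra constraint is inactive at $\tilde\theta$. Since the update is a convex problem, $\tilde\theta=\theta^{t+1}$. As $\sqrt\kappa\,\lambda_t\le\lambda_{t+1}\le\lambda_t$, we obtain $U_{t+1}(\tilde e)\le\kappa B_t\le B_{t+1}$, which completes the induction.

By~\eqref{eq:ind} and Lemma~\ref{lem:loc}, for every $t$,
\[
\nm{\theta^t-\that}^2\le\frac{2B_t}{\gu}+\frac{98\lambda^2s}{\gl^2}\le\frac{\lambda_t^2}{1000\tau\gu},
\qquad
\Rg(\theta^t-\that)\le\frac{r_t}2+\frac{18\lambda s}{\gl}\le r_t .
\]
Let $T$ be the first time at which $\lambda_T=\lambda$. For $t<T$, the first inequality gives the claim. From time $T$ onward, Lemma~\ref{lem:contract} applies with $b=\lambda/(500\tau)$, and gives $\nm{\theta^t-\that}^2\le\kappa^{t-T}\lambda^2/(500\tau\gu)$. The claim follows because $\lambda^2\le\kappa^{T-1}\lambda_0^2$ and $\kappa\ge3/4$. The iterates converge to every minimizer, so there is only one.\qed

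\subsection{Proof of Theorem~\ref{thm:all}}

The key step is to show that a solution lies on a face of low dimension. Stein's identity relates the expected dimension of such a face to the covariance between fit and noise~\cite{MW,TT}, and Bellec and Zhang~\cite{BZ} bound the variance of the size of the Lasso support. We use an exponential form of this relation. It comes from a change of variables, of the kind used for nonlinear shifts of Gaussian measures~\cite{Ramer}, and is proved in Appendix~\ref{app:face}.

\begin{lemma}\label{lem:face}
Fix a nonempty compact convex set $K$ and a point $\theta^\circ$. With probability at least $1-\delta$, every extreme point $\that$ of the set of least-squares solutions over $K$ satisfies
\[
(\log2)\dim W_K(\that)\le\ip{\nabla V(w)}{X(\that-\theta^\circ)}+\frac{\nm{X(\that-\theta^\circ)}^2}{2\sigma^2}+\log\frac1\delta .
\]
\end{lemma}

Let $K=\{\Rg\le\rho\}$. Let $\theta^\circ$ minimize the noiseless loss $\Ls_0(\theta)=\nm{X(\theta-\ts)}^2/(2n)$ over $K$, choosing $\theta^\circ=\ts$ if $\ts$ is feasible. This point is deterministic. The loss $\Ls_0$ has the same Taylor error as $\Ls$, and it satisfies~\eqref{eq:N} because $\nabla\Ls_0(\ts)=0$.

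Work on the intersection of $\mathcal E$ with the event of Lemma~\ref{lem:face}. Let $\that$ be an extreme point of the solution set, and put $v=\that-\theta^\circ$ and $G=\ip{\nabla\Ls_0(\theta^\circ)}{v}\ge0$. The optimality condition $\ip{\nabla\Ls(\that)}{v}\le0$ gives
\begin{equation}\label{eq:basic}
G+\nm{Xv}^2/n\le\ip{X^Tw}{v}/n\le\lambda\Rg(v)/16 .
\end{equation}
We next bound $\Rg(v)$ by $\alpha\nm v+\beta$, in three cases. When $\rho<\Rg(\ts)$, let $(\mu,z)$ be the pair in~\eqref{eq:kkt} for $\theta^\circ$ and $\Ls_0$.
\begin{itemize}
\item If $\rho\ge\Rg(\ts)$, then~\eqref{eq:S} gives $\alpha=2\Psi$ and $\beta=2a+\rho-\Rg(\ts)$. This case does not involve $\Phi$.
\item If $\rho<\Rg(\ts)$ and $\mu<\lambda$, then~\eqref{eq:cone}, applied to $\Ls_0$, gives $\alpha=2\Psi$ and $\beta=34\lambda s/\gl$.
\item If $\rho<\Rg(\ts)$ and $\mu\ge\lambda$, then $z\in\Zs(6\sqrt{Qs})$, as in the proof of Theorem~\ref{thm:con}. By~\eqref{eq:gap} and~\eqref{eq:basic}, $8D_z(\that)\le8G/\lambda\le\Rg(v)/2$. Definition~\ref{def:phi} then gives $\alpha=2\Phi$ and $\beta=0$.
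\end{itemize}
Either $\Rg(v)\le2\beta$, or $\Rg(v)\le2\alpha\nm v$. In the second case, RSC, \eqref{eq:C} and~\eqref{eq:basic} give $\gl\nm v^2/2\le\nm{Xv}^2/n\le\lambda\Rg(v)/16$, so that $\Rg(v)\le\alpha^2\lambda/(2\gl)$. In all cases,
\[
\Rg(v)\le68\lambda(s+\Phi^2)/\gl+2\big(\rho-\Rg(\ts)\big)_+ .
\]
By the definition of $\mathcal E$ and~\eqref{eq:basic}, the right side in Lemma~\ref{lem:face} is at most $3n\lambda\Rg(v)/(32\sigma^2)+\log(1/\delta)$. It follows that $\dim W_K(\that)\le m$.

Consequently, $\Rg(\theta-\that)\le\Gamma(m)\nm{\theta-\that}$ for every $\theta\in K$. Apply Lemma~\ref{lem:step} with $y=\that$, and use RSC, the optimality of $\that$, and $\tau\Gamma^2(m)\le\gl/16$. We obtain
\[
(\gu-\gl/8)\nm{\theta^{t+1}-\that}^2\le(\gu-3\gl/8)\nm{\theta^t-\that}^2 .
\]
This implies~\eqref{eq:pure}, and hence uniqueness.\qed

\subsection{Proofs of Corollaries~\ref{cor:sparse}--\ref{cor:mat}}

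As in~\cite{ANW}, we truncate $\ts$. At most $s_q$ coordinates exceed $\lambda/\gl$ in magnitude, and the others have $\ell_1$ norm at most $R_q(\lambda/\gl)^{1-q}=\lambda s_q/\gl$. By Section~\ref{sec:ex}, condition~\eqref{eq:S} holds with $s\le2s_q$. The same argument for singular values gives $s\le3s_q$. Proposition~\ref{prop:norms} now yields Corollaries~\ref{cor:sparse}(a) and~\ref{cor:mat}.

For Corollary~\ref{cor:sparse}(b), a Gaussian union bound gives $\mathbb P(\mathcal E)\ge1-2/d$. With $\delta=1/d$, we have $\Gamma^2(m)\le4(m+1)\le C(1+s_q)\log d$, where $C$ depends only on $(\gl,\gu)$. Thus~\eqref{eq:logcond} implies all the conditions of Theorem~\ref{thm:all}.

For Corollary~\ref{cor:noncvx}, the loss $\Ls(\theta)-\sum_jh(\theta_j)$ satisfies RSC/RSM with parameters $(\gl/2,\tl)$ and $(\gu,\tu)$. The vector $(h'(\ts_j))_j$ has Euclidean norm at most $\lambda\sqrt s$, so this loss satisfies~\eqref{eq:N} with $\Psi=\sqrt s$. Now apply Theorem~\ref{thm:reg}(a).\qed

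\subsection{Proof of Proposition~\ref{prop:det}}

In each case we take $\ts=e_1$ and
\[
\Ls(\theta)=\tfrac12(\theta-\theta^\dagger)^TH(\theta-\theta^\dagger),\qquad H=I+uu^T-(1-\eta)vv^T,
\]
where $v$ is a unit vector orthogonal to $u$, with $\Rg^*(v)=N^{-1/2}$. Then RSC/RSM holds with the stated parameters and $\gu=1+\nm u^2$.
\begin{enumerate}
\item[(a)] In $\real^{N+1}$, let $u=(1,3,\dots,3)$, $v=(0,1,-1,\dots,1,-1)/\sqrt N$ and $\theta^\dagger=\ts$. The point $\that=(3N+1,1,\dots,1)/(9N+2)$ satisfies $-\nabla\Ls(\that)=(1,\dots,1)\in\partial\Rg(\that)$.
\item[(b)] Let $\Rg(\theta)=|\theta_1|+\max\{|\theta_2|,\sqrt N|\theta_3|\}$, which is decomposable over the span of $e_1$ and its complement. Let $u=(1,3,0)$, $v=e_3$ and $\theta^\dagger=\ts$. The point $\that=(4,1,0)/11$ satisfies $-\nabla\Ls(\that)=(1,1,0)\in\partial\Rg(\that)$.
\item[(c)] Take $v$ as in (a), $u=0$, and $\theta^\dagger=\that=(\frac12,\frac1{2N},\dots,\frac1{2N})$.
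\end{enumerate}
Put $\rho=\Rg(\that)$. For small $|x|$, the point $\that+xv$ has norm $\rho$, and $-\nabla\Ls(\that)\in\partial g(\that+xv)$. Since $Hv=\eta v$, the update maps $\that+xv$ to $\that+(1-\frac{\eta}{2\gu})xv$.\qed

\subsection{Proof of Proposition~\ref{prop:log}}

Let $S=\{1,\dots,s\}$, and let $\ts_j=s$ on $S$ and $\ts_j=0$ elsewhere. Let $u$ be the indicator vector of $S^c$, and let $\beta=20/(s\log s)$. Take $n=d+1$ and noise variance $n$, and let $X$ be $\sqrt n$ times the identity matrix with the row $\sqrt\beta\,u^T$ appended. Then
\[
\Ls(\theta)=\tfrac12\nm{\theta-\ts-\xi}^2+\tfrac12\big(\sqrt\beta\ip u\theta-\xi_0\big)^2,
\]
where $\xi_0,\xi_1,\dots,\xi_d$ are independent standard normal variables. RSC/RSM holds with the stated parameters.

\paragraph{Size of the support:} Let $\mu\ge0$ be the multiplier of $\that$, and put $\zeta=\beta\ip u{\that}-\sqrt\beta\,\xi_0$. By~\eqref{eq:kkt}, $\that_j$ is obtained by soft-thresholding $\ts_j+\xi_j-\zeta u_j$ at level $\mu$. Define $A_\pm(x)=\sum_{j\notin S}(\pm\xi_j-x)_+$. The positive and negative parts of $\that$ outside $S$ have $\ell_1$ norms $P_\pm=A_\pm(\mu\pm\zeta)$, and $\ip u{\that}=P_+-P_-$.

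Let $\ell=\sqrt{\log s}$, and define $x_0$ by $\mathbb EA_\pm(x_0)=s\ell/4$. With $\varphi$ the normal density, $\mathbb E(\xi_1-x)_+\sim\varphi(x)/x^2$ and $\mathbb P(\xi_1>x)\sim\varphi(x)/x$ as $x\to\infty$. Hence $x_0\sim\sqrt2\,\ell$ and $\mathbb EA_\pm(\ell)=s^{3/2-o(1)}$. Also, the count $M_\pm=\#\{j\notin S:\pm\xi_j>x_0+1/x_0\}$ has mean asymptotic to $\frac{\sqrt2}{4e}s\log s$. Each of these sums has variance at most a constant times its mean. By Chebyshev's inequality, with probability tending to one,
\[
A_\pm(\ell)\ge s^{5/4},\quad A_\pm(x_0)<\frac{s\ell}3,\quad M_\pm\ge\frac{s\log s}{10},\quad\sum_{j\in S}|\xi_j|\le s,\quad2\sqrt\beta\,|\xi_0|\le\frac1{x_0}.
\]
Work on this event, with $s$ large.

Feasibility gives $P_++P_-\le s(\mu+1)$. If $\mu\le\ell$, then one of $\mu\pm\zeta$ is at most $\ell$, so $P_++P_-\ge s^{5/4}$, which is a contradiction. Thus $\mu>\ell$, and the constraint is active. Since $|\that_j|\le s-\ell+|\xi_j|$ on $S$, we get $P_++P_-\ge s(\ell-1)\ge2s\ell/3$.

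Suppose that $P_+\ge P_-$; the other case is symmetric. Then $P_+>A_+(x_0)$, so $\mu+\zeta<x_0$. Also $\zeta\ge-\sqrt\beta|\xi_0|$, so $\mu-\zeta\le x_0+1/x_0$. Therefore, outside $S$, the vector $\that$ has at least $k=\lceil(s\log s)/10\rceil$ positive entries and at least $k$ negative entries.

\paragraph{Instability:} For a given signed support, the quantities $\that$, $\mu$ and $\zeta$ are affine functions of $\xi_0$ and the $\xi_j$ on that support. There are finitely many signed supports, so almost surely $|\nabla_j\Ls(\that)|<\mu$ whenever $\that_j=0$. Near the point $\that-\nabla\Ls(\that)/2$, projection onto the $\ell_1$ ball therefore agrees with projection onto $\that+W$, where
\[
W=\{v:\ \operatorname{supp}v\subseteq\operatorname{supp}\that,\ \ip{\operatorname{sign}\that}{v}=0\}.
\]
Let $v$ be the orthogonal projection of $u$ onto $W$. The indicator of $k$ positive and $k$ negative entries outside $S$ lies in $W$, so $\nm v^2\ge2k$.

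For all $|x|$ up to some $x_1>0$, the point $\that+xv$ is feasible and is mapped to $\that+rxv$, where
\[
r=1-\tfrac12(1+\beta\nm v^2)\le-\tfrac32 .
\]
For any $t$, the starting point $\that+x_1r^{-t}v$ thus gives $\nm{\theta^t-\that}=x_1\nm v$.\qed

\section{Discussion}

For the common regularizers, restricted strong convexity and smoothness govern the whole course of gradient descent, including the part below statistical precision. The additional ingredient is control of the subgradient at the optimum, or of the face on which the optimum lies. The counterexamples show that exact convergence does require more than convergence to statistical precision: a factor $Q$ on the RSC tolerance and, for the Lasso at radius $\nm{\ts}_1$, a factor $\log d$.

Two cases are not settled here. We do not know whether the sample size $p\sqrt{rp}$ is needed for general designs when the nuclear norm radius equals $\Rg(\ts)$. Also, our theorems do not cover the matrix completion and matrix decomposition examples of~\cite{ANW}, where RSC is established only with a further additive slack.

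\appendix

\section{Auxiliary results for Theorems~\ref{thm:con} and~\ref{thm:reg}}\label{app:det}

\subsection{Proof of Lemma~\ref{lem:step}}

The objective in~\eqref{eq:upd} is $2\gu$-strongly convex, so
\[
\ip{\nabla\Ls(x)}{x^+-y}+g(x^+)-g(y)\le\gu\big\{\nm{x-y}^2-\nm{x^+-y}^2-\nm{x^+-x}^2\big\}.
\]
The inner product equals $\Ls(x^+)-\Ls(y)+\Ty(y;x)-\Ty(x^+;x)$. Bounding $\Ty(x^+;x)$ by RSM gives the claim.\qed

\subsection{Proof of Lemma~\ref{lem:loc}}

By hypothesis~(ii), $\Rg(\Delta)\le\max\{12\Psi\nm\Delta,\lambda/(16\tau)\}$. Hence $\tau\Rg^2(\Delta)\le\gl\nm\Delta^2/4+\lambda'\Rg(\Delta)/16$. By RSC, both $T_1=\Ty(\theta;\ts)$ and $T_2=\Ty(\ts;\theta)$ are at least
\[
\frac{\gl}4\nm\Delta^2-\frac{\lambda'}{16}\Rg(\Delta).
\]
Since $T_1+T_2=\ip{\nabla\Ls(\theta)-\nabla\Ls(\ts)}{\Delta}$, hypothesis~(i), together with~\eqref{eq:SN} and~\eqref{eq:a}, gives
\begin{equation}\label{eq:T12}
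T_1+T_2+\frac{\lambda'}2\Rg(\Delta)\le3\lambda'\sqrt s\,\nm\Delta+\frac{2\lambda'^2s}{\gl}.
\end{equation}
The left side is at least $\gl\nm\Delta^2/2+3\lambda'\Rg(\Delta)/8$. Solving the quadratic inequality gives $\nm\Delta\le(3+\sqrt{13})\lambda'\sqrt s/\gl$. Maximizing over $\nm\Delta$ gives $\frac38\Rg(\Delta)\le\frac{13}2\lambda's/\gl$. These imply the first two claims. If we apply the lower bound to $T_2$ alone, then~\eqref{eq:T12} gives $T_1\le11\lambda'^2s/\gl$.

For any $v$, the definition of $\Ty$ and RSC/RSM give
\begin{align*}
\ip{\nabla\Ls(\ts)-\nabla\Ls(\theta)}{v}
&=T_1+\Ty(\theta+v;\theta)-\Ty(\theta+v;\ts)\\
&\le T_1+\frac{\gu}2\nm v^2+\tu\Rg^2(v)+\tl\Rg^2(\Delta+v)\\
&\le M+\frac{\gu}2\nm v^2+2\tau\Rg^2(v),
\end{align*}
where $M=12\lambda'^2s/\gl$. The last step uses $2\tl\Rg^2(\Delta)\le648c_0\lambda'^2s/\gl$. Replace $v$ by $xv$, divide by $x>0$, and minimize over $x$. This yields
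\[
\ip{\nabla\Ls(\ts)-\nabla\Ls(\theta)}{v}\le\sqrt{2M\gu}\,\nm v+\sqrt{8M\tau}\,\Rg(v)\le\lambda'\big\{5\sqrt{Qs}\,\nm v+\tfrac14\Rg(v)\big\}.
\]
Adding~\eqref{eq:N} completes the proof.\qed

\subsection{Proof of Lemma~\ref{lem:contract}}

Put $\Delta_t=\theta^t-\that$, and define
\[
h_t=\min\{8D_z(\theta^t),\,b\},\qquad E_t=\gu\nm{\Delta_t}^2+40\tau h_t^2 .
\]
We show that $E_{t+1}\le\kappa E_t$.

Definition~\ref{def:phi} and the hypothesis on the iterates give two bounds on $\Rg(\Delta_t)$. Together they imply $\Rg(\Delta_t)\le\max\{\Phi,2\Psi\}\nm{\Delta_t}+h_t$. By RSC and~\eqref{eq:C},
\begin{equation}\label{eq:c1}
\min\{\Ty(\theta^t;\that),\Ty(\that;\theta^t)\}\ge(\tfrac12-8c_0)\gl\nm{\Delta_t}^2-2\tl h_t^2 .
\end{equation}

The step $\delta_t=\theta^{t+1}-\theta^t$ also obeys two bounds:
\[
\Rg(\delta_t)\le\Phi\nm{\delta_t}+8\{D_z(\theta^t)+D_z(\theta^{t+1})\},
\qquad
\Rg(\delta_t)\le2\Psi(\nm{\Delta_t}+\nm{\Delta_{t+1}})+2b .
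\]
Use the first if $h_t$ and $h_{t+1}$ are both less than $b$, and the second otherwise. In either case,
\[
\Rg(\delta_t)\le\Phi\nm{\delta_t}+2\Psi\nm{\Delta_t}+2\Psi\nm{\Delta_{t+1}}+2h_t+2h_{t+1}.
\]
By the Cauchy--Schwarz inequality and~\eqref{eq:C},
\begin{equation}\label{eq:c2}
\tu\Rg^2(\delta_t)\le\frac{\gu}2\nm{\delta_t}^2+20c_0\gl\big(\nm{\Delta_t}^2+\nm{\Delta_{t+1}}^2\big)+20\tu(h_t^2+h_{t+1}^2).
\end{equation}

Apply Lemma~\ref{lem:step} with $y=\that$, and substitute \eqref{eq:gap}, \eqref{eq:c1} and~\eqref{eq:c2}. Since $28c_0\le1/4$, we obtain
\[
\mu D_z(\theta^{t+1})+\gu\nm{\Delta_{t+1}}^2\le(\gu-\gl/4)\nm{\Delta_t}^2+20\tau(h_t^2+h_{t+1}^2).
\]
Now $h_{t+1}^2\le8bD_z(\theta^{t+1})$ and $\mu\ge500\tau b$, so $\mu D_z(\theta^{t+1})\ge60\tau h_{t+1}^2$. Therefore
\[
E_{t+1}\le\kappa\gu\nm{\Delta_t}^2+20\tau h_t^2\le\kappa E_t .
\]
The bound on the distance follows from $h_0\le b$. If we substitute only~\eqref{eq:c1} and~\eqref{eq:c2} into Lemma~\ref{lem:step}, we get $F(\theta^{t+1})-F(\that)\le E_t+20\tau h_{t+1}^2\le2E_t$.\qed

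\section{Proof of Lemma~\ref{lem:face}}\label{app:face}

Let $\Pi$ be the Euclidean projection onto the compact convex set $XK$, so that $X\that=\Pi(y)$ for every solution. The map $\Pi$ is Lipschitz and is the gradient of a convex function. At almost every $y$ it therefore has a symmetric positive semidefinite Jacobian $J(y)$.

Fix such a $y$, let $\that$ be an extreme point of the solution set, and put $W=W_K(\that)$. The matrix $X$ is injective on $W$, since otherwise $\that$ would be the midpoint of two distinct solutions. The residual $y-\Pi(y)$ is orthogonal to $XW$, because both signs of each direction in $W$ are feasible. The variational characterization of the projection then gives $\Pi(y+Xv)=\Pi(y)+Xv$ for small $v\in W$. Hence $J(y)$ is the identity on $XW$, and
\begin{equation}\label{eq:det}
\det(I+J(y))\ge2^{\dim W}.
\end{equation}

Write $u(w)=\Pi(X\ts+w)-X\theta^\circ$. The map $w\mapsto w+u(w)$ is Lipschitz, and it is injective because $\Pi$ is monotone. The change of variables formula for injective Lipschitz maps~\cite{EG} gives
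\[
\int e^{-V(w+u(w))}\det\big(I+J(X\ts+w)\big)\,dw\le1 .
\]
Since $V(w+u)\le V(w)+\ip{\nabla V(w)}u+\nm u^2/(2\sigma^2)$, it follows that
\[
\mathbb E\Big[\det(I+J(y))\exp\Big\{-\ip{\nabla V(w)}{u(w)}-\frac{\nm{u(w)}^2}{2\sigma^2}\Big\}\Big]\le1 .
\]
Markov's inequality and~\eqref{eq:det} complete the proof.\qed

\section{Proof of Proposition~\ref{prop:norms}}\label{app:norms}

Fix $z\in\Zs(k)$.

\paragraph{Group norms:} Let $S$ be the set of groups with $\nm{z_G}>\frac78\omega_G$, and put $\Omega=\sum_{G\in S}\omega_G^2$. In the definition of $\Zs(k)$, take $v_G=\omega_Gz_G/\nm{z_G}$ on $S$ and $v_G=0$ elsewhere. This gives $\frac78\Omega\le k\sqrt\Omega+\frac34\Omega$, so $\sqrt\Omega\le8k$. For every $x$, we have $\Rg(x_{S^c})\le8D_z(x)$. The bound on $\Phi$ follows from
\[
\Rg(x-y)\le\sqrt\Omega\,\nm{x-y}+\Rg(x_{S^c})+\Rg(y_{S^c}).
\]

\paragraph{Nuclear norm:} Suppose that $j$ singular values of $z$ exceed $7/8$, and let the columns of $U_1$ and $U_2$ be the corresponding left and right singular vectors. Taking $v=U_1U_2^T$ gives $\sqrt j\le8k$. Put $x_\perp=(I-U_1U_1^T)x(I-U_2U_2^T)$, and let $P$ be the partial isometry in the polar decomposition of $x_\perp$. Then $\nm{z+P/8}_{\rm op}\le1$, and pairing this matrix with $x$ gives $\Rg(x_\perp)\le8D_z(x)$. The matrix $(x-y)-(x-y)_\perp$ has rank at most $2j$ and Frobenius norm at most $\nm{x-y}$. Hence $\Phi(k)\le8\sqrt2\,k$.

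\paragraph{Sorted $\ell_1$ norms:} Let $\Omega_i=\sum_{j\le i}\omega_j$ and $Z_i=\sum_{j\le i}|z|_{(j)}$. Testing $z$ against sign vectors gives $Z_i\le\Omega_i$ and $Z_i\le k\sqrt i+\frac34\Omega_i$. Let $i_0$ be the largest index with $Z_{i_0}>\frac78\Omega_{i_0}$, or zero if there is none. Then $\Omega_{i_0}\le8k\sqrt{i_0}$, so $\sum_{j\le i_0}\omega_j^2\le64A^2k^2$.

Let $\bar x$ be the vector $x$ with its entries clipped at magnitude $|x|_{(i_0+1)}$, where $|x|_{(d+1)}=0$. By rearrangement and summation by parts,
\[
D_z(x)\ge\sum_i(\Omega_i-Z_i)\big(|x|_{(i)}-|x|_{(i+1)}\big)\ge\frac18\sum_{i>i_0}\Omega_i\big(|x|_{(i)}-|x|_{(i+1)}\big)=\frac18\Rg(\bar x).
\]
Outside a set $S$ of at most $2i_0$ coordinates, $x-y$ agrees with $\bar x-\bar y$. Thus
\[
\Rg(x-y)\le\Rg((x-y)_S)+\Rg(\bar x)+\Rg(\bar y)\le8\sqrt2\,Ak\nm{x-y}+8\{D_z(x)+D_z(y)\}.
\]
For $\omega_j^2=\log(2d/j)$, we have $\sum_{j\le i}\omega_j^2\le i(\omega_i^2+1)\le4i\omega_i^2$ and $\Omega_i\ge i\omega_i$, so $A=2$ is valid.

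\paragraph{Facial compatibility:} Suppose that $\Rg(\theta)=1$ and $\dim W_B(\theta)\le m$, and let $x\in B$. If $\theta$ has $j$ nonzero groups, then rescaling them while keeping $\Rg$ fixed gives $j-1$ independent directions in $W_B(\theta)$. Hence $j\le m+1$. For unit weights, condition~\eqref{eq:S}, applied at $\theta$, gives $\Rg(x-\theta)\le2\sqrt j\,\nm{x-\theta}$.

If $\theta$ is a matrix of rank $j$ with singular vectors $U_1,U_2$, then $W_B(\theta)$ contains $U_1MU_2^T$ for every symmetric $M$ of trace zero. Hence $j^2\le2m+2$, and~\eqref{eq:S} gives $\Rg(x-\theta)\le2\sqrt{2j}\,\nm{x-\theta}$.

Finally, an interior point of $B$ enters the supremum only when $m$ is at least the ambient dimension. In that case $\Rg^2(v)\le m\nm v^2$ for the unit-weight group norms, and $\Rg^2(v)\le\sqrt m\,\nm v^2$ for the nuclear norm, for all $v$.\qed

\end{document}
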